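\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Sample Complexity of Linear Contracts for Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn a linear contract for a team. A principal sees i.i.d.\ teams of $k\ge2$ agents, each agent having at most $n$ effort levels. She assigns every agent a share of the reward, and the agents play the pure Nash equilibrium she prefers. Suppose the expected reward is a fixed nondecreasing, non-constant $C^2$ function $g$ of total effort. We prove that, for small $\eps$ and $\delta$, the sample complexity of finding an $\eps$-optimal contract with probability $1-\delta$ is
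\[
\Theta\Bigl(\frac{k+\ln(1/\delta)}{\eps^2}\Bigr)\ \text{ if $g$ is convex},\qquad
\Theta\Bigl(\frac{k^2\ln n+\ln(1/\delta)}{\eps^2}\Bigr)\ \text{ otherwise},
\]
with constants depending only on $g$. The second rate is also the optimal rate for arbitrary teams, so any failure of convexity gives the worst possible rate. For a general nondecreasing $C^2$ production function, the sample complexity is bounded independently of $n$ if and only if efforts are complements. Unlike for a single agent, this bound holds even though uniform convergence can fail. Finally, for arbitrary teams, a number of samples nearly linear in $k$ suffices to compete with potential-maximizing equilibria.
\end{abstract}

\section{Introduction}

Revenue is often shared among several people whose contributions cannot be observed separately. A record label, for example, may fix one royalty split for the writer, the performer and the producer of a song, and apply it to every group it signs. The groups differ in their skills and costs, so the label chooses the split by studying a sample of them. How large must the sample be?

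For one agent the answer is known. In the offline framework of \citet{DFPS}, \citet{Hog} showed that $\Theta(\ln(1/\delta)/\eps^2)$ samples are necessary and sufficient, however many actions the agent has. The same number gives uniform convergence, so Empirical Utility Maximization (EUM) is optimal. The proof rests on the fact that a larger share never lowers the expected reward. In a team this can be false: when one member works harder, another may free-ride. We show that this possibility decides the sample complexity.

We use the team model of \citet{BFN} and \citet{DEFK23}, with several effort levels per agent. There are $k\ge2$ agents. A \emph{type} $\theta$ describes a whole team and consists of:
\begin{itemize}[noitemsep,topsep=2pt]
\item for each agent $h$, a set $A_h\subset[0,1]$ of at most $n$ efforts, and costs $c_h:A_h\to[0,\infty)$ under which the lowest effort is free;
\item a nondecreasing expected reward $f:A_1\times\dots\times A_k\to[0,1]$.
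\end{itemize}
A linear contract is a vector of shares in $\cC=\{\alpha\ge0:|\alpha|\le1\}$, where $|\alpha|=\sum_h\alpha_h$. At the effort profile $a$, agent $h$ gets $\alpha_hf(a)-c_h(a_h)$. The agents know $\theta$ and play a pure Nash equilibrium. One always exists, since every maximizer of the potential
\begin{equation}\label{eq:potential}
\Phi_\alpha(a)=f(a)-\textstyle\sum_h c_h(a_h)/\alpha_h
\end{equation}
is an equilibrium, where $0/0=0$ and $c/0=\infty$ for $c>0$ \citep{DDPP,DEFK25}. As is standard, the principal selects the equilibrium. We write $r(\theta,\alpha)$ for the largest reward of an equilibrium and
\[
u(\theta,\alpha)=\max\{1-|\alpha|,0\}\cdot r(\theta,\alpha)
\]
for her utility. Both are defined for all $\alpha\ge0$.

The principal receives $s$ independent types $\rS\sim\cD^s$. Let $u(\rS,\alpha)$ and $u(\cD,\alpha)$ be her empirical and expected utilities, and let $\OPT=\sup_{\alpha\in\cC}u(\cD,\alpha)$. For $\eps,\delta\in(0,1)$, the \emph{sample complexity} of a class of types is the least $s$ for which some algorithm, for every $\cD$ on the class, returns $\hat\alpha\in\cC$ with $u(\cD,\hat\alpha)\ge\OPT-\eps$ with probability at least $1-\delta$. The members of a team may be arbitrarily correlated under $\cD$. We study only the number of samples, not running time.

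Our main result concerns rewards that depend on total effort. For $g:[0,1]\to[0,1]$, a \emph{$g$-team} is a type with $\sum_h\max A_h\le1$ and $f(a)=g(\sum_ha_h)$. The function $g$ is known, while effort sets and costs vary between teams.

\begin{theorem}[Main Result]\label{thm:main}
Let $g:[0,1]\to[0,1]$ be nondecreasing, non-constant and $C^2$. There is $\eps_g>0$ such that for all $k,n\ge2$, $\eps\le\eps_g$ and $\delta\le1/8$, the sample complexity of $g$-teams is
\[
\Theta\Bigl(\frac{k+\ln(1/\delta)}{\eps^2}\Bigr)\ \text{ if $g$ is convex},\qquad
\Theta\Bigl(\frac{k^2\ln n+\ln(1/\delta)}{\eps^2}\Bigr)\ \text{ if $g$ is not convex}.
\]
The constants in the upper bounds are universal. Those in the lower bounds depend only on $g$.
\end{theorem}

The two basic technologies of \citet{BFN} fall on opposite sides. In the AND technology, a project succeeds when all agents succeed at their own tasks; $g(x)=e^{x-1}$ is of this kind. In the OR technology one success is enough; $g(x)=1-e^{-x}$ is of this kind. So with binary actions, OR teams need $\Omega(k^2/\eps^2)$ samples, although a contract has only $k$ parameters and a type has only $O(k)$. The same bound holds for normalized submodular rewards (Remark~\ref{rem:normalized}). If the number of efforts is unrestricted, no finite sample suffices even for OR teams of two agents.

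The dependence on $n$ can be characterized without assuming that efforts add up. For $F:[0,1]^k\to[0,1]$, an \emph{$F$-team} is a type whose reward is the restriction of $F$ to its effort sets.

\begin{theorem}[Characterization]\label{thm:char}
Fix $k\ge2$ and a nondecreasing $C^2$ function $F:[0,1]^k\to[0,1]$. If $\partial_i\partial_jF\ge0$ everywhere for all $i\ne j$, then $F$-teams have sample complexity $O((k+\ln(1/\delta))/\eps^2)$ for every $n$. Otherwise they have sample complexity $\Theta((\ln n+\ln(1/\delta))/\eps^2)$ for $n\ge2$, $\eps\le\eps_F$ and $\delta\le1/8$, where $\eps_F>0$ and the constants depend on $k$ and $F$.
\end{theorem}

The upper bounds need neither smoothness nor a known production function. Call a type \emph{complementary} if the increase in $f$ from raising one agent's effort is nondecreasing in the efforts of the others.

\begin{theorem}[Upper Bounds]\label{thm:upper}
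There is a universal constant $C$ such that for $k,n\ge2$ and $\eps,\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ over $\rS\sim\cD^s$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item If $s\ge C(k^2\ln n+\ln(1/\delta))/\eps^2$, then $|u(\rS,\alpha)-u(\cD,\alpha)|\le\eps/2$ for all $\alpha\in\cC$. Hence EUM is $\eps$-optimal.
\item If $\cD$ is supported on complementary types and $s\ge C(k+\ln(1/\delta))/\eps^2$, then EUM over a fixed grid (Algorithm~\ref{alg:grid}) is $\eps$-optimal.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, these rates are optimal for the class of all teams and the class of complementary teams, respectively. Part (b) does not follow from uniform convergence over $\cC$, and it is false for unrestricted EUM.

\begin{proposition}\label{prop:eum}
For every $N\ge10$ there is a distribution over complementary types with $k=2$ and $n=2N+1$ for which the following holds. If $s\le\frac12\log_2N$, then with probability at least $0.9$, every maximizer $\hat\alpha$ of $u(\rS,\cdot)$ over $\cC$ has $u(\cD,\hat\alpha)\le\min\{\OPT,u(\rS,\hat\alpha)\}-1/8$.
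\end{proposition}

Our last result shows that the quadratic dependence on $k$ comes from the choice among equilibria. Let $\bar u(\theta,\alpha)\le u(\theta,\alpha)$ be the principal's utility when she may select only among the maximizers of \eqref{eq:potential}.

\begin{theorem}[Potential-Maximizing Equilibria]\label{thm:potential}
For arbitrary types, $O((k\ln(kn/\eps)+\ln(1/\delta))/\eps^2)$ samples suffice to find $\hat\alpha\in\cC$ with $\bar u(\cD,\hat\alpha)\ge\sup_{\alpha\in\cC}\bar u(\cD,\alpha)-\eps$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Related Work}

Moral hazard in teams goes back to \citet{Hol}. Its algorithmic study began with \citet{BFN}. Later work concentrates on computing good linear contracts for a known team with submodular, supermodular or related rewards \citep{DEFK23,DEFK25,DDPP,EFMS}. Work on learning includes online models with bandit feedback \citep{Zhu,ASZ} and the offline model used here. The offline analysis builds on pseudo-dimension methods from mechanism design \citep{BSV}.

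\subsection{Comparison to Previous Work}

For a single agent, \citet{DFPS} show that bounded contracts on $m$ outcomes have sample complexity $\widetilde\Theta((m+\ln(1/\delta))/\eps^2)$, and \citet{Hog} gives the exact rate for linear contracts. Both rates are independent of $n$ and essentially linear in the number of contract parameters. Theorem~\ref{thm:main} shows that both properties fail for teams whenever $g$ is not convex. We know of no earlier sample complexity bounds for teams in this framework.

The closest structural results are those of \citet{EFMS} on computational hardness. They construct valuable equilibria that exist only at an isolated contract, use separate costly actions to confine near-optimal contracts to a small region, and amplify small changes into large ones. Our lower bounds use devices of the same kinds. What we add is a way to encode $\Omega(k^2\ln n)$ independent statistical decisions in $k$ shares, using any prescribed non-convex $g$. The two notions of difficulty also disagree. They prove that supermodular rewards are NP-hard to approximate for two agents with combinatorial actions, whereas complementarity is the easy case for learning.

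Theorem~\ref{thm:upper}(a) is a direct use of the cell-counting method of \citet{BSV} and \citet{DFPS}; the new point is that it is tight. For part (b), a union bound over the grid would lose a factor $\ln(1/\eps)$. Like \citet{Hog}, we remove it by combining monotonicity with chaining, but we must do so without small $L_2$ covers. Our argument is related to that of \citet{Han}, who chain over nearly dominating experts in online bidding. Theorem~\ref{thm:potential} combines sample compression \citep{LW} with the familiar idea of scaling up shares to absorb errors in incentives \citep[cf.][]{DRT,DEFK25}.

\section{Proof Overview and Formal Proofs}

We first describe the ideas. We then prove the upper bounds, the lower bounds, and the two remaining results.

With complements, rounding all shares up costs the principal at most the added payment, on every type. Round a contract up to coarser and coarser grids. After a small shift, each change in utility along this chain is a nonnegative random variable. If the contract is nearly optimal, these variables have small means, because rounding cannot improve on the optimum. Being bounded and nonnegative, they then have small variances, which is what chaining needs.

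With substitutes, consider an equilibrium in which agent $j$ works and agent $i$ does not. It requires $\alpha_j$ to be above one threshold and $\alpha_i$ to be below another. We arrange that both thresholds are close to a number $v_y$, where $y$ records what the rest of the team does. The population also contains teams in which $i$ and $j$ exchange roles. To do well on both kinds, the principal must set $\alpha_i\approx\alpha_j\approx v_y$ for a single $y$.

The rest of the team has $n^{\Omega(k)}$ self-enforcing ways to divide almost the same total effort, a multiplicity familiar from public goods games \citep{BK}. Each has its own $v_y$. The common share of one pair therefore selects $\Omega(k\ln n)$ bits, and each sampled team tests one of them. Different teams test different pairs, which gives $\Omega(k^2\ln n)$ bits in total.

Two difficulties remain. First, the principal might avoid the tests by paying much more or much less. We add \emph{anchor} types that make this unprofitable. Second, for a general $g$, the two thresholds move with $y$ at nearly the same rate only if the efforts of $i$ and $j$ are tiny, and then they hardly affect the reward. We add an \emph{amplifier}: an agent with a large effort who works only if $j$ works and $i$ does not.

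\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cN_\ell$ be the set of $\alpha\ge0$ with $|\alpha|\le1+2^{-\ell}$ whose coordinates are multiples of $2^{-\ell}/k$. Then
\[
|\cN_\ell|=\binom{k(2^\ell+2)}{k}\le\bigl(e(2^\ell+2)\bigr)^k\le e^{(\ell+3)k}.
\]

\begin{algorithm}[H]
\caption{Grid EUM for Complementary Teams}\label{alg:grid}
\begin{algorithmic}
\REQUIRE An accuracy $\eps$ and an oracle for $u(\rS,\cdot)$.
\STATE Set $L=\lceil\log_2(8/\eps)\rceil$ and \textbf{return} a maximizer $\hat\alpha$ of $u(\rS,\cdot)$ over $\cN_L\cap\cC$.
\end{algorithmic}
\end{algorithm}

We need a classical fact about supermodular games \citep{Top,MR}, proved in Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:monotone}
If $\theta$ is complementary and $0\le\alpha\le\beta$, then $r(\theta,\alpha)\le r(\theta,\beta)$. Consequently $u(\theta,\beta)\ge u(\theta,\alpha)-(|\beta|-|\alpha|)$.
\end{lemma}

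\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) By the theorem recalled in Appendix~\ref{app:pdim}, it suffices to bound the pseudo-dimension by $O(k^2\ln n)$. Suppose $d$ types are shattered. For a fixed type, profile $a$ and agent $h$, the shares $\alpha_h$ for which $a_h$ is a best response form an interval. The endpoints of these intervals cut each axis into at most $4dn^k+1$ points and open intervals. On each product of such pieces, all $d$ rewards are constant. The $d$ utilities are then nonincreasing functions of $|\alpha|$, so they realize at most $d+1$ patterns relative to the shattering thresholds. Hence
\[
2^d\le(4dn^k+1)^k(d+1)\le(5dn^k)^{k+1},
\]
which gives $d=O(k^2\ln n)$.

(b) Write $U=u(\cD,\cdot)$, $\hat U=u(\rS,\cdot)$ and $\Gamma=k+\ln(1/\delta)$. Let $\pi_\ell$ round each coordinate up to a multiple of $2^{-\ell}/k$. It maps $\cC$ into $\cN_\ell$, and $\pi_{\ell-1}\pi_\ell=\pi_{\ell-1}$. Since $U$ vanishes outside $\cC$, we have $U\le\OPT$ everywhere, and Lemma~\ref{lem:monotone} gives a fixed $\alpha^\star\in\cN_L\cap\cC$ with $U(\alpha^\star)\ge\OPT-\eps/8$.

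For $1\le\ell\le L$ and $\beta\in\cN_\ell$, define
\[
X_{\ell,\beta}(\theta)=u(\theta,\pi_{\ell-1}\beta)-u(\theta,\beta)+2^{-\ell}.
\]
As $|\pi_{\ell-1}\beta|-|\beta|\le2^{-\ell}$, Lemma~\ref{lem:monotone} shows that $X_{\ell,\beta}\in[0,2]$. For a nonnegative variable $X$ with empirical mean $\hat\E X$, the inequality $e^{-x}\le1-x+x^2/2$ and the Chernoff method give $\Pr[\E X-\hat\E X>t]\le\exp(-st^2/(2\E X^2))$. Here $\E X^2\le2\E X$, and $\sum_{\ell\ge1}|\cN_\ell|e^{-6\ell\Gamma}\le\delta/2$. So with probability at least $1-\delta/2$,
\begin{equation}\label{eq:links}
\E X_{\ell,\beta}-\hat\E X_{\ell,\beta}\le\sqrt{24\ell\,\Gamma\,\E X_{\ell,\beta}/s}\qquad\text{for all $\ell$ and $\beta$}.
\end{equation}
By Hoeffding's inequality, with probability at least $1-\delta/2$ we also have $|\hat U-U|\le\sqrt{3\Gamma/s}$ on $\cN_0\cup\{\alpha^\star\}$. Assume both events.

Let $w=\OPT-U(\hat\alpha)$ and $\beta_\ell=\pi_\ell\hat\alpha$, so that $\beta_L=\hat\alpha$. Since $U(\beta_{\ell-1})\le\OPT$ and $U(\beta_\ell)\ge U(\hat\alpha)-2^{-\ell}$, we have $\E X_{\ell,\beta_\ell}\le w+2^{1-\ell}$. Telescoping and \eqref{eq:links} give
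\begin{align*}
(\hat U-U)(\hat\alpha)&=(\hat U-U)(\beta_0)+\sum_{\ell=1}^L\bigl(\E X_{\ell,\beta_\ell}-\hat\E X_{\ell,\beta_\ell}\bigr)\\
&\le C_1\sqrt{\Gamma/s}+\sqrt{24L^3w\Gamma/s}\ \le\ C_1\sqrt{\Gamma/s}+w/2+12L^3\Gamma/s,
\end{align*}
where $C_1=\sqrt3+\sum_{\ell\ge1}\sqrt{48\ell\,2^{-\ell}}<\infty$. Because $\hat U(\hat\alpha)\ge\hat U(\alpha^\star)$, we also have $w\le\eps/8+\sqrt{3\Gamma/s}+(\hat U-U)(\hat\alpha)$. Therefore
\[
w\le\eps/4+4C_1\sqrt{\Gamma/s}+24L^3\Gamma/s.
\]
The quantity $L^3\eps$ is bounded for $\eps\in(0,1)$, so $w\le\eps$ when $s\ge C\Gamma/\eps^2$ and $C$ is large enough.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:char}}

All our lower bounds are reductions from the following problem. A string $\sigma\in\{0,1\}^d$ is hidden. An \emph{observation} consists of a uniformly random position and a bit that equals the entry of $\sigma$ there with probability $1/2+\gamma$. A \emph{guess} predicts some entries and abstains on the others. Its \emph{score} is the number of correct predictions minus the number of wrong ones, divided by $d$. The next bound is standard and is proved in Appendix~\ref{app:standard}.

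\begin{lemma}\label{lem:coins}
Let $0<\gamma\le1/4$ and $\delta\le1/8$. An algorithm that, for every $\sigma$, scores at least $2/3$ with probability at least $1-\delta$ needs $\Omega((d+\ln(1/\delta))/\gamma^2)$ observations.
\end{lemma}

We now isolate what the reduction for substitutes needs. Fix $K$ disjoint pairs of agents, numbered cyclically, and constants $0\le r_-<r_+\le1$ and $\Lambda\in(1,2)$. Put $G=r_+-r_-$. We identify $y\in\{0,\dots,2^L-1\}$ with its bits $y_1,\dots,y_L$.

\begin{definition}\label{def:encode}
A class $\cT$ of types \emph{encodes $L$ bits per pair} if it satisfies (A) and (T).

\smallskip\noindent
(A) For each ordering $(i,j)$ of each pair, $\cT$ contains the following type, with arbitrary costs of working. Agents $i$ and $j$ either shirk or work, and nobody else has a choice. The reward is $r_-$, $r_-+G/2$, $r_+$ or $r_{ij}$ when neither, only $i$, only $j$ or both work, respectively, where
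\[
r_+<r_{ij}\le r_-+G/2+G/\Lambda.
\]
It also contains these types with $i$ forced to shirk.

\smallskip\noindent
(T) For all $\alpha_0,\zeta\in(0,1)$ there is a \emph{band} $[\alpha_0,\bar\alpha]$ with $\bar\alpha\le(1+\zeta)\alpha_0$, together with points $v_y$ in the band and pairwise disjoint intervals $[v_y^-,v_y^+]$ for $0\le y<2^L$, such that the following holds. For each pair $p$, ordering $(i,j)$ of $p$, position $\ell\le L$ and bit $b$, there is a \emph{test} $\theta\in\cT$ with these properties.
\begin{enumerate}[label=(T\arabic*),topsep=2pt,itemsep=0pt]
\item If all $2K$ shares are in the band, then $r(\theta,\alpha)\ge r_--\zeta$. If also $\alpha_i=\alpha_j=v_y$ and $y_\ell=b$, then $r(\theta,\alpha)\ge r_+-\zeta$.
\item If the shares of pairs $p$ and $p+1$ are in the band, then $r(\theta,\alpha)\le r_++\zeta$. Moreover, in this case $r(\theta,\alpha)\le r_-+\zeta$ unless $\alpha_i\le v_y^+$ and $\alpha_j\ge v_y^-$ for some $y$ with $y_\ell=b$.
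\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
If $\cT$ encodes $L\ge1$ bits per pair, its sample complexity is at least $c(KL+\ln(1/\delta))/\eps^2$ for $\eps\le c$ and $\delta\le1/8$. The constant $c>0$ depends only on $G$ and $\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $F$ be a $[0,1]$-valued $C^2$ function on a closed square, with $\partial_1F>0$, $\partial_2F>0$ and $\partial_1\partial_2F<0$. Consider the types in which two fixed agents produce reward $F$ and nobody else has a choice. For $n\ge2$ and $K=1$, they encode $\lfloor\log_2n\rfloor$ bits per pair, with $G$ and $\Lambda$ depending only on $F$.
\end{lemma}

\begin{lemma}\label{lem:many}
Let $g:[0,1]\to[0,1]$ be nondecreasing, $C^2$ and not convex. For $k\ge6$, $n\ge2$ and $K=\lfloor k/2\rfloor$, the $g$-teams encode $(K-2)\lfloor\log_2n\rfloor$ bits per pair, with $G$ and $\Lambda$ depending only on $g$.
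\end{lemma}

We first deduce the two theorems and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g$ is convex, every $g$-team is complementary. So Theorem~\ref{thm:upper} gives both upper bounds.

Suppose $g$ is not convex. Then $g''<0$ on an open interval. There $g'$ is nonnegative and strictly decreasing, hence positive. For $k\ge6$, combine Lemmas~\ref{lem:many} and~\ref{lem:reduction}. For $k\le5$, take $e_0$ in that interval and apply Lemmas~\ref{lem:two} and~\ref{lem:reduction} to $g(a_1+a_2)$ on a small square with corner $(e_0,0)$, giving all other agents effort $0$.

It remains to prove the bound $\Omega((k+\ln(1/\delta))/\eps^2)$ for convex $g$. Form $K=\lfloor k/2\rfloor$ pairs, and set $G=g(1)-g(0)>0$, $\mu=G/(2g(1))\le1/2$ and $\alpha_0=\mu/(2K)$. In type $(h,b)$, agent $h$ chooses between effort $0$ and effort $1$ at cost $b\alpha_0G$, and all others have effort $0$. Its reward is $g(1)$ if $b=0$ or $\alpha_h\ge\alpha_0$, and $g(0)$ otherwise. Given an observation $(p,b)$ of $\sigma\in\{0,1\}^K$, let $h,h'$ be the members of pair $p$, and produce $(h,b)$ or $(h',1-b)$ with equal probability.

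Call an agent \emph{paid} if his share is at least $\alpha_0$. A contract guesses $\sigma_p=1$ if $h$ is paid and $h'$ is not, guesses $\sigma_p=0$ in the reverse case, and abstains otherwise. Let $t$ be its score and $\varphi$ the fraction of the $2K$ agents who are paid. Its expected reward is $g(0)+G(1+\varphi+\gamma t)/2$, and $|\alpha|\ge\mu\varphi$. By the choice of $\mu$, the concave quadratic
\[
q(\varphi)=(1-\mu\varphi)\bigl(g(0)+G(1+\varphi)/2\bigr)
\]
is maximized at $\varphi=1/2$. Hence $u(\cD,\alpha)\le q(1/2)+G\gamma\max\{t,0\}/2$. Paying $\alpha_0$ to the correct member of each pair shows that $\OPT\ge q(1/2)+3G\gamma/8$. With $\gamma=24\eps/G$, every $\eps$-optimal contract therefore has $t\ge2/3$. Lemma~\ref{lem:coins} completes the proof for $\eps\le G/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Nonnegative mixed partial derivatives make every $F$-team complementary, so Theorem~\ref{thm:upper} gives both upper bounds. Otherwise $\partial_i\partial_jF<0$ on an open box, for some $i\ne j$. On this box $\partial_iF$ is nonnegative and strictly decreasing in coordinate $j$, hence positive. Likewise $\partial_jF>0$. Fix the efforts of the other agents inside the box, and apply Lemmas~\ref{lem:two} and~\ref{lem:reduction}.
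\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Set
\[
\mu=\frac{G}{8+G},\quad \rho_1=\frac{G^2(\Lambda-1)}{64},\quad \rho_2=\frac{\rho_1G}{8},\quad \gamma=\frac{6\eps}{(1-\mu)\rho_2G},
\]
and assume $\eps$ is small enough that $\gamma\le1/4$. Apply (T) with $\alpha_0=\mu/(2K)$ and $\zeta=\eps/3$.

\emph{Anchors.} For an ordering $(i,j)$, take the types in (A) with cost $\alpha_0G$ for $j$ and cost $\bar\alpha(r_{ij}-r_+)$ for $i$. The type in which $i$ must shirk is the \emph{lower anchor}. Its reward is $r_+$ if $\alpha_j\ge\alpha_0$, and $r_-$ otherwise. The other type is the \emph{upper anchor}. In it, $j$ working alone is an equilibrium exactly when $\alpha_j\ge\alpha_0$ and $\alpha_i\le\bar\alpha$. Both working requires $\alpha_j\ge\Lambda\alpha_0$.

\emph{The distribution.} Let $\sigma$ have $KL$ entries, indexed by $(p,\ell)$. Given an observation $((p,\ell),b)$, order the pair $p$ at random. Produce its upper anchor with probability $\rho_1$, its test for $(\ell,b)$ with probability $\rho_2$, and its lower anchor otherwise. Call the resulting distribution $\cD$, and define
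\[
R(t)=(1-\rho_2)r_++\rho_2\bigl(r_-+G(1/2+\gamma t)\bigr),\qquad t\in[-1,1].
\]
Give both members of each pair $p$ the share $v_y$ with $y=(\sigma_{p,1},\dots,\sigma_{p,L})$, and give any other agent $0$. This contract has $|\alpha|\le\mu(1+\zeta)$. Its expected reward is at least $R(1)-\zeta$, by (T1) and the description of the anchors. Thus
\begin{equation}\label{eq:complete}
\OPT\ge(1-\mu)R(1)-2\zeta.
\end{equation}

\emph{Decoding.} Now let $\alpha\in\cC$ be arbitrary. For an ordering $(i,j)$, let $Y_{ij}=\{y:\alpha_i\le v_y^+,\ \alpha_j\ge v_y^-\}$. If $y\in Y_{ij}$ and $y'\in Y_{ji}$, then $v_y^-\le\alpha_j\le v_{y'}^+$ and $v_{y'}^-\le\alpha_i\le v_y^+$. The two intervals therefore meet, so $y=y'$. Hence either $Y_{ij}=Y_{ji}=\{y\}$, and we guess the bits of $y$ for this pair, or one of the two sets is empty, and we abstain on the pair. Let $t_p$ be the score on the $L$ entries of pair $p$. The overall score $t$ is the average of the $t_p$. In both cases, a random test for $p$ has some $y\in Y_{ij}$ with $y_\ell=b$ with probability at most $1/2+\gamma t_p$.

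\emph{Leaving the band does not help.} Assign each pair to the first of the following classes that applies, if any: (1) some share is below $\alpha_0$; (2) some share is at least $\Lambda\alpha_0$; (3) some share is above $\bar\alpha$. Let $\varphi_1,\varphi_2,\varphi_3$ be the fractions of pairs in these classes. The average rewards of lower anchors, upper anchors and tests are at most, respectively,
\[
r_+-\tfrac G2\varphi_1,\qquad r_++\varphi_1+\varphi_2-\tfrac G4\varphi_3,\qquad r_-+G(\tfrac12+\gamma t)+\zeta+2(\varphi_1+\varphi_2+\varphi_3).
\]
The last bound uses (T2) when pairs $p$ and $p+1$ are in the band, and the bound $r\le1$ otherwise. In the mixture the terms in $\varphi_3$ cancel, as $2\rho_2=\rho_1G/4$. Since $\rho_1+2\rho_2\le2\rho_1\le G/32$, the expected reward is at most $\bar R-G\varphi_1/4+2\rho_1\varphi_2$, where $\bar R=R(t)+\zeta\in[G/2,2]$. This is at most $\bar R(1-x)$ for
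\[
x=\tfrac G8\bigl(\varphi_1-\tfrac{\Lambda-1}{2}\varphi_2\bigr)\in(-1,1).
\]
Also $|\alpha|\ge\mu(1-\varphi_1+\frac{\Lambda-1}2\varphi_2)$ and $\mu/(1-\mu)=G/8$, so $1-|\alpha|\le(1-\mu)(1+x)$. Multiplying the two bounds,
\begin{equation}\label{eq:sound}
u(\cD,\alpha)\le(1-\mu)\bar R(1-x^2)\le(1-\mu)R(t)+\zeta.
\end{equation}
By \eqref{eq:complete} and \eqref{eq:sound}, an $\eps$-optimal contract has $(1-\mu)\rho_2G\gamma(1-t)\le\eps+3\zeta=2\eps$, that is, $t\ge2/3$. Each sample was generated from one observation, so Lemma~\ref{lem:coins} with $d=KL$ gives the claim.
\end{proof}

In the remaining constructions we specify costs through \emph{steps}. A step moves an agent from one of his efforts to the next higher one, and an effort costs the sum of the steps below it. The \emph{gain} of a step is the change in the agent's utility when the other efforts are fixed. In an equilibrium, the last step an agent takes has nonnegative gain, and the next one has nonpositive gain. Conversely, an effort is a best response if all steps below it have nonnegative gain and all steps above it have nonpositive gain.

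\begin{proof}[Proof of Lemma~\ref{lem:two}]
Translate the lower corner of the square to the origin. Let $r_-=F(0,0)$, and choose $B_1,B_2>0$ with $F(B_1,0)=F(0,B_2)=:r_+$. For (A), shirking is effort $0$, agent $j$ works with effort $B_j$, and agent $i$ works with the effort that alone yields $r_-+G/2$. Strict monotonicity gives $r_{ij}>r_+$, and $\partial_1\partial_2F<0$ gives $r_{ij}-(r_-+G/2)<G$. So (A) holds for some $\Lambda\in(1,2)$.

For (T), let $L=\lfloor\log_2n\rfloor$ and $N=2^L$. Given an ordering $(i,j)$, define efforts $x_z=z\Delta$ of agent $i$ for $0\le z\le N$. Define efforts $x'_z=B_j-z\Delta$ of agent $j$ for $z<N$, and $x'_N=0$. Thus $x_z$ increases with $z$ and $x'_z$ decreases. Take $0<\Delta<\min\{B_1,B_2\}/N$ so small that, for both orderings, the reward at $(x_z,x'_{z'})$ is within $\zeta$ of $r_+$ when $z'<N$, and within $\zeta$ of $r_-$ when $z'=N$.

These grids are finite and $\partial_1\partial_2F<0$. So there is $\kappa>1$ such that raising one agent's effort within the grid divides every reward increment of the other agent by at least $\kappa$. Choose $\bar\alpha$ strictly between $\alpha_0$ and $\min\{\kappa,1+\zeta\}\alpha_0$. Choose disjoint nondegenerate intervals $[v_y^-,v_y^+]$ in the band, with midpoints $v_y$.

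In the test for $(\ell,b)$, let $Z=\{z<N:z_\ell=b\}$. Each agent has the $N/2+1\le n$ efforts indexed by $Z\cup\{N\}$. For $z\in Z$, let $z^+$ be its successor in $Z\cup\{N\}$.
\begin{itemize}[noitemsep,topsep=2pt]
\item Step $z$ of agent $i$ goes from $x_z$ to $x_{z^+}$. It costs $v_z^+$ times its reward increment against $x'_z$.
\item Step $z$ of agent $j$ goes from $x'_{z^+}$ to $x'_z$. It costs $v_z^-$ times its reward increment against $x_z$.
\end{itemize}
Let both shares be in the band. By the choice of $\kappa$, step $z$ of $i$ against $x'_{z'}$ has positive gain if $z<z'$, negative gain if $z>z'$, and the sign of $\alpha_i-v_z^+$ if $z=z'$. Step $z'$ of $j$ against $x_z$ has positive gain if $z<z'$, negative gain if $z>z'$, and the sign of $\alpha_j-v_z^-$ if $z=z'$.

Suppose $(x_z,x'_{z'})$ is an equilibrium with $z'<N$. The last step of $j$ forces $z\le z'$. So $i$ has a next step, which forces $z\ge z'$. Thus $z=z'\in Z$, $\alpha_i\le v_z^+$ and $\alpha_j\ge v_z^-$, which proves (T2). If $\alpha_i=\alpha_j=v_y$ with $y\in Z$, the same signs show that $(x_y,x'_y)$ is an equilibrium, which proves (T1).
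\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Choose $E$ and $B>0$ such that $g'>0>g''$ on $I=[E-2B,E+B]\subset(0,1)$. Let $r_-=g(E-B)$ and $r_+=g(E)$. Property (A) follows as in Lemma~\ref{lem:two}, applied to $g(E-B+a_i+a_j)$ on $[0,B]^2$, with a third agent fixed at effort $E-B$. We prove (T).

\emph{Parameters.} Let $\psi=-g''/g'$, $\lambda=\psi(E)$ and $\lambda_-=\min_I\psi>0$. Let $Q=K-2$, $N=2^{\lfloor\log_2n\rfloor}$ and $M=N^Q=2^L$. Choose $0<W\le B/10$ so small that $g$ varies by at most $\zeta$ on subintervals of $I$ of length $10W$, and
\begin{equation}\label{eq:flat}
|\psi(\xi)/\lambda-1|\le1/(10M)\qquad\text{whenever }|\xi-E|\le10W.
\end{equation}
Put $\Delta=W/(QN)$. Choose $\eta>0$ so small that $\lambda M\eta\le\lambda_-\Delta/4$ and $e^{\lambda M\eta}\le1+\zeta$. In particular $M\eta\le\Delta/4$. Define
\[
\bar\alpha=\alpha_0e^{\lambda\eta M},\qquad v_y=\alpha_0e^{\lambda\eta y},\qquad v_y^\pm=\alpha_0e^{\lambda\eta(y\pm2/5)}.
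\]
We write a share in the band as $\alpha_h=\alpha_0e^{\lambda\eta X_h}$ with $X_h\in[0,M]$.

\emph{Pivots.} A step from $e$ to $e'$ has \emph{pivot} $T$ if it costs $\alpha_0w(T)$, where $w(t)=g(t+e')-g(t+e)$. Let $O$ be the total effort of the other agents, and suppose that $O+e$, $O+e'$, $T+e$ and $T+e'$ lie in $I$. The gain of the step is $\alpha_hw(O)-\alpha_0w(T)$. By Cauchy's mean value theorem, $-w'(t)/w(t)$ is a value of $\psi$ on $[t+e,t+e']$. Applying the mean value theorem to $\ln w$, we find that
\begin{equation}\label{eq:sign}
\text{the gain has the sign of}\quad X_h-\frac{\psi(\xi)}{\lambda}\cdot\frac{O-T}{\eta}
\end{equation}
for some $\xi$ in the convex hull of those four points. For a share in the band, it follows that
\begin{equation}\label{eq:coarse}
\text{the gain is positive if $O-T<0$, and negative if $O-T\ge\Delta/2$.}
\end{equation}

\emph{The test.} Fix $p$, $(i,j)$, $\ell$ and $b$. The agents in the $Q$ pairs other than $p$ and $p+1$ are \emph{helpers}. Number these pairs $q=0,\dots,Q-1$. The members of pair $q$ choose digits $z_q,z'_q\in\{0,\dots,N-1\}$, which stand for the efforts
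\[
z_q(\Delta+N^q\eta)\qquad\text{and}\qquad z'_q\Delta.
\]
Let $y=\sum_qz_qN^q$. Bit $\ell$ of $y$ is determined by a single digit $z_q$. Remove the values of this digit for which the bit differs from $b$. The attainable $y$ are now exactly those with $y_\ell=b$. A helper's step between consecutive remaining efforts $e<e'$ has pivot $E-(e+e')/2$. The helpers' total effort is $Q(N-1)\Delta+H$, where
\[
H=\nu\Delta+y\eta,\qquad \nu=\textstyle\sum_q\bigl(z_q+z'_q-(N-1)\bigr)\in\mathbb Z,\qquad |H|\le W.
\]
Let $m$ and $m'$ be the members of pair $p+1$; agent $m$ is the amplifier. The remaining efforts and pivots are
\[
\begin{array}{c|c|c}
\text{agent}&\text{efforts}&\text{pivot}\\\hline
j&0,\ 2W&E-2W+\eta/5\\
i&0,\ 5W&E-\eta/5\\
m&0,\ B&E-B+W\\
m'&E-B-2W-Q(N-1)\Delta&\text{none}
\end{array}
\]
If $k$ is odd, the unpaired agent has effort $0$.

When $m$ and $j$ work and $i$ shirks, the total effort is $E+H$. In every profile, the total is within $6W$ of $E$ if $m$ works, and within $6W$ of $E-B$ if he does not. So this is a $g$-team, and its reward is within $\zeta$ of $r_+$ or of $r_-$ according to whether $m$ works. For every step, the points $T+e$ and $T+e'$ also lie within $6W$ of $E$ or $E-B$. Hence \eqref{eq:sign} and \eqref{eq:coarse} apply to every agent whose share is in the band.

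\emph{Proof of (T2).} Let the shares of $i$, $j$ and $m$ be in the band, and consider an equilibrium in which $m$ works. If $i$ worked, then $m$ would face $O-T\ge2W+H\ge\Delta/2$, contradicting \eqref{eq:coarse}. So $i$ shirks. If $j$ also shirked, then $i$ would face $O-T=H-2W+\eta/5<0$, again contradicting \eqref{eq:coarse}. So $j$ works.

Agent $i$ now faces $O-T=H+\eta/5$, and agent $j$ faces $O-T=H-\eta/5$. By \eqref{eq:coarse}, $-\eta/5\le H<\Delta/2+\eta/5$. Since $0\le y<M$ and $M\eta\le\Delta/4$, this forces $\nu=0$ and $H=y\eta$. For these two steps, the point $\xi$ in \eqref{eq:sign} is within $10W$ of $E$. So \eqref{eq:flat} gives
\begin{equation}\label{eq:fine}
\Bigl|\frac{\psi(\xi)}{\lambda}\Bigl(y\pm\frac15\Bigr)-\Bigl(y\pm\frac15\Bigr)\Bigr|\le\frac1{10}.
\end{equation}
By \eqref{eq:sign}, $X_i\le y+3/10$ and $X_j\ge y-3/10$. Thus $\alpha_i\le v_y^+$, $\alpha_j\ge v_y^-$ and $y_\ell=b$, as required. This argument places no condition on the helpers' shares.

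\emph{Proof of (T1).} Every profile has reward at least $r_--\zeta$. Suppose all $2K$ shares are in the band, $X_i=X_j=y$ and $y_\ell=b$. Let the $z_q$ be the digits of $y$, let $z'_q=N-1-z_q$, let $m$ and $j$ work, and let $i$ shirk. Then $H=y\eta$. By \eqref{eq:sign} and \eqref{eq:fine}, the step of $j$ has positive gain and the step of $i$ has negative gain. Agent $m$ faces $O-T=y\eta-W<0$, so his step has positive gain. For a helper who plays $e^\star$, the step from $e$ to $e'$ has
\[
O-T=y\eta+(e+e')/2-e^\star.
\]
His efforts are at least $\Delta$ apart. So this quantity is negative for each step below $e^\star$, and at least $\Delta/2$ for each step above it. By \eqref{eq:coarse}, $e^\star$ is a best response. The profile is therefore an equilibrium in which $m$ works.
\end{proof}

\begin{remark}\label{rem:normalized}
Let $n=2$, and subtract from each $g$-team constructed above its reward at the lowest profile. The equilibria do not change, and the amount subtracted is exactly $r_-$ for anchors and within $\zeta$ of $r_-$ for tests. So Definition~\ref{def:encode} still holds, with $(0,G,2\zeta)$ in place of $(r_-,r_+,\zeta)$. As $g$ is concave on the range used, the new rewards are monotone submodular set functions with $f(\emptyset)=0$. Agents without a choice can be given a second action that has no effect. The binary-action submodular model of \citet{DEFK23} thus has sample complexity $\Theta((k^2+\ln(1/\delta))/\eps^2)$ for small $\eps$ and $\delta\le1/8$.
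\end{remark}

The shares $v_y$ in Lemma~\ref{lem:many} are exponentially close to one another. This cannot be avoided: if $b$ bits per share always sufficed for near-optimality, a union bound would give sample complexity $O((kb+\ln(1/\delta))/\eps^2)$.

\subsection{Proof of Proposition~\ref{prop:eum}}

\begin{proof}
Label the efforts of both agents $0,\dots,2N$, and let
\[
f(x,y)=\frac13\sum_{a=1}^x\sum_{b=1}^y2^{-\min\{a,b\}}\,\mathbf 1\{|a-b|\le1\}.
\]
This reward is complementary. We have $f(t,t)=1-\frac53\,2^{-t}$ for $t\ge1$, and $f(x,y)\le1/3$ if $\min\{x,y\}\le1$. Let $w_t$ be the reward increment of the step to level $t$ when the other agent is at level $t$. The increment is at most $\frac23w_t$ when the other agent is lower. It is at least $\frac43w_t$ when he is higher, with equality for $t\ge2$.

For $1\le z\le N$, let $\tau^z=(\frac14+\frac z{100N},\frac14-\frac z{100N})\in[0.24,0.26]^2$. A type is given by a uniformly random set $Z\subseteq\{1,\dots,N\}$. For agent $h$, the step to level $t$ costs $\tau^z_hw_t$ if $t=N+z$ with $z\in Z$, and $0.3w_t$ otherwise. We need two facts.

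First, if $\alpha\ge\tau^z$ for some $z\in Z$, then $r(\theta,\alpha)\ge1-2^{-N}$. Indeed, consider the profile $(N+z,N+z)$ under $\tau^z$. The last step has gain zero, earlier steps have positive gain since $\frac43\cdot0.24>0.3$, and later steps have negative gain since $\frac23\cdot0.26<0.24$. So it is an equilibrium, and Lemma~\ref{lem:monotone} applies.

Second, if $|\alpha|<0.54$ and $\alpha$ dominates no $\tau^z$ with $z\in Z$, then $r(\theta,\alpha)\le1/3$. Indeed, an equilibrium $(t,t)$ with $t\ge1$ would require $\alpha\ge(0.3,0.3)$. An equilibrium with two different levels, both at least $2$, would require $|\alpha|\ge(\frac32+\frac34)\cdot0.24=0.54$.

With probability $1-(1-2^{-s})^N\ge1-e^{-\sqrt N}\ge0.9$, some $z$ belongs to all sampled sets. Then $u(\rS,\hat\alpha)\ge u(\rS,\tau^z)\ge(1-2^{-N})/2>0.49$, and so $|\hat\alpha|\le\frac12+2^{-N-1}<\frac12+\frac1{100N}$. Hence $\hat\alpha$ dominates at most one of the points $\tau^1,\dots,\tau^N$, and by the second fact it dominates exactly one. Its index lies in a fresh $Z$ with probability $1/2$, so $u(\cD,\hat\alpha)\le\frac12(\frac12+\frac16)=\frac13$. The contract $(0.26,0.25)$ dominates all the points, so $\OPT\ge0.49(1-2^{-N})^2>0.48$.
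\end{proof}

\subsection{Proof of Theorem~\ref{thm:potential}}

\begin{proof}
Let $\gamma=\eps/8$ and $J=\lceil\ln(k/\gamma^2)/\ln(1+\gamma^2)\rceil$. A \emph{candidate share} for agent $h$ is either $0$ or $c(1+\gamma^2)^t$, where $c$ is one of his costs in a sampled type and $t\in\{0,\dots,J\}$. A \emph{candidate} is a contract in $\cC$ made of candidate shares. We return the candidate that maximizes $\bar u(\rS,\cdot)$.

We claim that for each $\alpha\in\cC$, some candidate $\beta$ has $\bar u(\theta,\beta)\ge\bar u(\theta,\alpha)-5\gamma$ for all sampled $\theta$. If $(1+\gamma)|\alpha|>1$, then $\bar u(\theta,\alpha)\le\gamma$, and $\beta=0$ works. Otherwise let $\beta_h$ be the largest candidate share that is at most $(1+\gamma)\alpha_h$. Fix a sampled type and write $P_\alpha(a)=\sum_hc_h(a_h)/\alpha_h$. Let $a$ and $b$ be the selected maximizers of $\Phi_\alpha$ and $\Phi_\beta$.

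The lowest profile is free, so $\Phi_\alpha(a)\ge0$ and $P_\alpha(a)\le1$. In particular $c_h(a_h)\le\alpha_h$. If $c_h(a_h)>0$, the candidate shares generated by this cost show that either $\beta_h\ge(1+\gamma)\alpha_h/(1+\gamma^2)$ or $c_h(a_h)/\beta_h\le\gamma^2/k$. Summing over $h$ gives $P_\beta(a)\le P_\alpha(a)/(1+\gamma)+2\gamma^2$. We also have $P_\beta(b)\ge P_\alpha(b)/(1+\gamma)$. The optimality of $b$, and then of $a$, yields
\[
f(b)-f(a)\ge P_\beta(b)-P_\beta(a)\ge\frac{P_\alpha(b)-P_\alpha(a)}{1+\gamma}-2\gamma^2\ge\frac{f(b)-f(a)}{1+\gamma}-2\gamma^2.
\]
So $f(b)\ge f(a)-4\gamma$. Since $|\beta|\le|\alpha|+\gamma$, the claim follows.

A nonzero candidate share is described by a sample index, an effort index and $t$. So candidates have at most $V=(sn(J+1)+1)^k$ descriptions. For a fixed description, the contract depends on at most $k$ samples and is independent of the rest. Apply Hoeffding's inequality to the rest and take a union bound. With probability at least $1-\delta/2$, every candidate satisfies
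\[
|\bar u(\rS,\beta)-\bar u(\cD,\beta)|\le\frac ks+\sqrt{\frac{\ln(4V/\delta)}{2(s-k)}}.
\]
This is at most $\gamma$ for some $s=O((k\ln(kn/\eps)+\ln(1/\delta))/\eps^2)$. Finally, fix $\alpha$ with $\bar u(\cD,\alpha)$ within $\gamma$ of the supremum. With probability at least $1-\delta/2$ we have $\bar u(\rS,\alpha)\ge\bar u(\cD,\alpha)-\gamma$. Together with the claim, the total loss is at most $8\gamma=\eps$.
\end{proof}

\appendix
\section{Appendix}\label{app:standard}

Here we prove the two standard lemmas used above.

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Let $a$ be an equilibrium under $\alpha$. For a profile $b$, let $\mathrm{BR}(b)$ be the profile of the agents' largest best responses to $b$ under $\beta$. An agent's change in utility from moving to a higher effort is nondecreasing in his share, because $f$ is nondecreasing. It is nondecreasing in the other efforts, by complementarity. Hence $\mathrm{BR}(a)\ge a$ and $\mathrm{BR}$ is nondecreasing. Iterating $\mathrm{BR}$ from $a$ therefore reaches a fixed point $a'\ge a$. This is an equilibrium under $\beta$ with $f(a')\ge f(a)$. The bound on $u$ follows since $r\le1$.
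\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
A guess with score at least $2/3$ is correct on at least $2d/3$ entries. For uniform $\sigma$, a fixed guess achieves this with probability at most $q=e^{-d/18}$, by Hoeffding's inequality. The mutual information $\mathcal I$ between $\sigma$ and $s$ observations is at most $s\,\mathrm{KL}(\frac12+\gamma\,\|\,\frac12)\le4\gamma^2s$. Fano's inequality, in the form $\Pr[\text{success}]\ln(1/q)\le\mathcal I+\ln2$, gives
\[
\tfrac78\cdot\tfrac d{18}\le4\gamma^2s+\ln2.
\]
The algorithm also distinguishes the all-zero string from the all-one string, with error at most $\delta$ under each. The divergence between the two sample distributions is $s\,\mathrm{KL}(\frac12+\gamma\,\|\,\frac12-\gamma)\le16\gamma^2s$. By the Bretagnolle--Huber inequality, the two errors sum to at least $\frac12e^{-16\gamma^2s}$. Hence
\[
16\gamma^2s\ge\ln\tfrac1{4\delta}\ge\tfrac13\ln\tfrac1\delta\ge\ln2.
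\]
The two displays together give $\gamma^2s=\Omega(d+\ln(1/\delta))$.
\end{proof}

\section{Pseudo-Dimension of Team Contracts}\label{app:pdim}

Types $\theta_1,\dots,\theta_d$ are \emph{shattered} if there are thresholds $z_1,\dots,z_d$ such that the vector $(\mathbf 1\{u(\theta_t,\alpha)\ge z_t\})_{t\le d}$ takes all $2^d$ values as $\alpha$ ranges over $\cC$. The \emph{pseudo-dimension} is the largest such $d$. We use the following theorem (\citealp{LLS}; see also \citealp[Theorem~3.7]{DFPS}). If a class of $[0,1]$-valued functions has pseudo-dimension at most $d$, where $d\ge1$, then $O((d+\ln(1/\delta))/\eps^2)$ samples ensure that, with probability at least $1-\delta$, all empirical means are within $\eps$ of their expectations.

\end{document}
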